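# How the Number of Outer Iterations Grows with the Number of Blocks in Line Search Methods for Block Bordered Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel methods for block bordered nonlinear equations synchronize at every outer iteration, so they scale well only if the number of outer iterations is insensitive to the number $q$ of diagonal blocks. This paper studies that dependence for Newton's method and for the implicit method of Feng and Schnabel. We assume that the Jacobian, its inverse, the inverses of its diagonal blocks, its Lipschitz constant and the initial residual are bounded independently of $q$ in the block maximum norm. The usual line search on the Euclidean norm of the residual can nevertheless use up the whole parallel speedup. With an exact line search, the worst-case count is of order $q$ once the bounds allow enough nonlinearity. With backtracking, the worst-case exponent of $q$ for Newton's method is exactly $\frac12+\kappa/(2\kappa+\alpha)$, where $\kappa>1$ is the condition bound and $\alpha$ is the sufficient decrease constant. Inner iterations never lower this exponent, and they can raise it. Even for completely uncoupled blocks, the exponent for Newton's method is $\kappa/(2\kappa+\alpha)$. A line search on the largest block residual removes the dependence on $q$.

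## 1 Introduction

Large systems of nonlinear equations are often assembled from many small subsystems that interact through a few shared variables. Their Jacobian matrices are block bordered, and most of the work in a Newton iteration can be done on the $q$ diagonal blocks in parallel. Zhang, Byrd and Schnabel [13] increased the parallel share of the work by performing several inner iterations on each block per outer iteration. Feng and Schnabel [6] made this implicit method globally convergent, using blockwise tests on the inner iterations and one line search on the Euclidean norm of the whole residual.

These methods are designed so that an outer iteration takes little more time when blocks and processors are added together. We ask whether the *number* of outer iterations also stays bounded, provided that the added blocks are no harder than the old ones.

It does not. For problems that are uniformly well behaved in the block maximum norm (Definition 2.1), with condition bound $\kappa>1$ and sufficient decrease constant $\alpha$, we obtain the following worst-case exponents of $q$.

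| Line search | Problems | Method | Exponent |
|---|---|---|---|
| Euclidean, exact | block bordered | Newton or implicit | $1$ |
| Euclidean, backtracking | block bordered | Newton | $\frac12+\frac{\kappa}{2\kappa+\alpha}$ |
| Euclidean, backtracking | block bordered | implicit | at least $\frac12+\frac{\kappa}{2\kappa+\alpha}$, less than $1$ |
| Euclidean, backtracking | uncoupled | Newton | $\frac{\kappa}{2\kappa+\alpha}$ |
| Maximum norm, backtracking | block bordered | Newton or implicit | $0$ |

For the customary value $\alpha=10^{-4}$, the exponent for block bordered problems exceeds $0.9999$. This remains true for every monotone Euclidean line search that accepts the unit step whenever that step gives sufficient decrease.

The closest earlier results are the bounds of Nesterov [10] and of Polyak and Tremba [11]. They show that a regularized or damped Newton method reaches its quadratic phase in $O(\gamma^2L\|F(x^0)\|)$ iterations, where $\gamma$ bounds the inverse Jacobian and $L$ is the Lipschitz constant of the Jacobian. In the Euclidean norm this gives $O(q^2)$ on our class, and $O(\sqrt q)$ for uncoupled blocks. The analysis in [11] allows any norm, as does the convergence theory of Eisenstat and Walker [5]. The last row of the table is a simple extension of that analysis to inner iterations. Our main contribution is the other four rows.

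Yudin and Gasnikov [12] show that the bound of [10] is optimal among Gauss–Newton-type methods, using one equation in many unknowns. A lower bound for all methods cannot detect the growth found here, because our problems can be solved in a number of iterations independent of $q$.

It is also well known that a few strongly nonlinear equations can stall a line search. This motivates nonlinear elimination and preconditioning [9, 1] and the adaptive residual weights of Ding and Wang [4]. Our examples show that the line search can create such an imbalance itself. It lets one residual grow by a power of $q$ while the sum of squares decreases.

Section 2 describes the methods and the problem class. Section 3 proves the upper bounds and gives the scalable algorithm. Section 4 proves the lower bounds, and Section 5 discusses the scope of the results.

## 2 Background on block bordered problems and the implicit method

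We consider the system $F(x)=0$ given by

$$f_i(x_i,x_{q+1})=0,\quad i=1,\dots,q,\qquad f_{q+1}(x_1,\dots,x_{q+1})=0, \tag{2.1}$$

where $x_i,f_i\in\mathbb R^{n_i}$. Its Jacobian is $J(x)$, with diagonal blocks $A_i=\partial f_i/\partial x_i$ for $i\le q$. The system is *uncoupled* if $J(x)$ is block diagonal for all $x$.

We write $|\cdot|$ for the Euclidean norm within a block, and

$$\|v\|_2=\Big(\sum_{i=1}^{q+1}|v_i|^2\Big)^{1/2},\qquad \|v\|_\infty=\max_{i\le q+1}|v_i|.$$

Matrices carry the induced norms. The maximum norm is the natural one for saying that the difficulty per block is fixed, since it lets a border variable enter every block with a coefficient of order one.

**Definition 2.1** *A problem $(F,x^0)$ belongs to $\mathcal P(q,\kappa,h)$ if $F$ is continuously differentiable and there are $\gamma,L>0$ such that, for all $x,x'$ and $i\le q$,*

$$\|J(x)^{-1}\|_\infty\le\gamma,\qquad |A_i(x)^{-1}|\le\gamma,\qquad \gamma\|J(x)\|_\infty\le\kappa,$$

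$$\|J(x)-J(x')\|_\infty\le L\|x-x'\|_\infty,\qquad \gamma^2L\|F(x^0)\|_\infty\le h.$$

The implicit method, Algorithm A of [6], has parameters $0<\tau_1\le1\le\tau_2$ and an integer $j_{\max}\ge0$. At an outer iterate $x$, block $i$ computes the inner iterates

$$x_i^{(0)}=x_i,\qquad x_i^{(j+1)}=x_i^{(j)}-A_i(x)^{-1}f_i(x_i^{(j)},x_{q+1}).$$

It accumulates the sum $\bar f_i=\sum_{l=0}^{j}f_i(x_i^{(l)},x_{q+1})$, increasing $j$ for as long as $j\le j_{\max}$ and

$$f_i^T\bar f_i\ge\tau_1|f_i|^2,\qquad |\bar f_i|\le\tau_2|f_i|. \tag{2.2}$$

Put $\bar f_{q+1}=f_{q+1}$, and let $\bar F$ be the vector of accepted sums. By Lemma 3.1 of [6], the border solve and the correction step then produce the direction defined by

$$J(x)\Delta x=-\bar F. \tag{2.3}$$

For $j_{\max}=0$ this is Newton's method, and we then take $\tau_1=\tau_2=1$.

The next iterate is $x+\lambda\Delta x$ with $\lambda>0$. Let $\phi(\lambda)=\|F(x+\lambda\Delta x)\|_2^2$, and fix $0<\alpha<\beta<\frac12$ and $0<\nu<1$. The sufficient decrease condition of [6] is

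$$\phi(\lambda)\le\phi(0)-\alpha\lambda F^T\bar F. \tag{2.4}$$

We consider four kinds of Euclidean line search.

- The *two-sided* search of [6] returns any $\lambda$ satisfying (2.4) and $\phi(\lambda)\ge\phi(0)-\beta\lambda F^T\bar F$.
- *Backtracking* returns the largest of $1,\nu,\nu^2,\dots$ satisfying (2.4).
- A *unit-first* search is any rule that never increases $\phi$ and returns $\lambda=1$ whenever this satisfies (2.4). Backtracking by interpolation is an example.
- The *exact* search returns a global minimizer of $\phi$ over $\lambda>0$. One exists because $F$ is a diffeomorphism, by Hadamard's theorem.

For $0<\epsilon\le\frac12$, let $N(\epsilon)$ be the first $k$ with $\|F(x^k)\|_\infty\le\epsilon\|F(x^0)\|_\infty$. For a given $\kappa$, the *worst-case exponent* of a method is the infimum of the numbers $\theta$ such that $N(\epsilon)=O(q^\theta)$ on $\mathcal P(q,\kappa,h)$ for every fixed $h$ and $\epsilon$.

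Throughout, $c$ and $C$ denote positive constants that do not depend on $q$ or $\epsilon$.

## 3 Upper bounds on the number of outer iterations

We first treat the Euclidean searches and then the maximum norm search. By scaling $x$ and $F$, we may assume in this section that $\gamma=1$, $\|F(x^0)\|_\infty=1$ and $L=h$. We write $m=\|F(x)\|_\infty$ and $m_k=\|F(x^k)\|_\infty$.

By (2.2) and (2.3), $\|\Delta x\|_\infty\le\tau_2m$. Hence

$$F(x+\lambda\Delta x)=F-\lambda\bar F+E,\qquad \|E\|_\infty\le\tfrac12h\tau_2^2\lambda^2m^2. \tag{3.1}$$

Also by (2.2), every block satisfies

$$|f_i-\lambda\bar f_i|^2\le|f_i|^2-\tfrac32\lambda f_i^T\bar f_i\qquad\text{for }0\le\lambda\le\frac{\tau_1}{2\tau_2^2}. \tag{3.2}$$

### 3.1 The Euclidean line searches

Let $Q=1$ if the system is uncoupled, and $Q=\sqrt{q+1}$ otherwise.

**Lemma 3.1** *We have $\phi(\lambda)\le\phi(0)-\lambda F^T\bar F$ whenever*

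$$0<\lambda\le\hat\lambda:=\frac{\tau_1}{\tau_2^2}\min\Big\{\frac12,\frac1{3hQm}\Big\}.$$

**Proof.** We have $\|E\|_2\le\frac12Qh\tau_2^2\lambda^2m\|F\|_2$. In general this follows from (3.1) and $m\le\|F\|_2$. For an uncoupled system it follows from $|E_i|\le\frac12h\tau_2^2\lambda^2|f_i|^2$.

Thus $\lambda\le\hat\lambda$ gives $\|E\|_2\le\frac16\tau_1\lambda\|F\|_2\le\|F\|_2$. Summing (3.2) over the blocks, we obtain

$$\phi(\lambda)\le\phi(0)-\tfrac32\lambda F^T\bar F+3\|F\|_2\|E\|_2.$$

The last term is at most $\frac12\tau_1\lambda\|F\|_2^2\le\frac12\lambda F^T\bar F$. □

The guaranteed step length is therefore governed by the largest block residual. The next proof compares the rate at which this residual can grow with the rate at which (2.4) forces the total residual to fall.

**Theorem 3.2** *On $\mathcal P(q,\kappa,h)$, the backtracking and two-sided searches give*

$$N(\epsilon)\le C\big(Q\,q^{\bar\theta}+\log(1/\epsilon)\big),\qquad \bar\theta=\frac{\kappa\tau_2}{2\kappa\tau_2+\alpha\tau_1}.$$

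*The exact search gives $N(\epsilon)\le C\big(Q\sqrt q+\log(1/\epsilon)\big)$. Here $C$ depends only on $\kappa$, $h$ and the parameters of the method.*

**Proof.** For the first two searches, Lemma 3.1 gives $\lambda_k\ge\nu\hat\lambda\ge c/(1+Qm_k)$. Let $T_k=\lambda_0+\dots+\lambda_{k-1}$. The bound on $J$ gives $m_{k+1}\le(1+\kappa\tau_2\lambda_k)m_k$. Condition (2.4) gives $\|F(x^{k+1})\|_2^2\le(1-\alpha\tau_1\lambda_k)\|F(x^k)\|_2^2$. Hence, if $l\le T_k<l+1$ for an integer $l$,

$$m_k\le\bar m_l:=\min\big\{e^{\kappa\tau_2(l+1)},\ \sqrt{q+1}\,e^{-\alpha\tau_1l/2}\big\}.$$

At most $C(1+Q\bar m_l)$ indices $k$ have $T_k\in[l,l+1)$. Only values $l\le C\log(q/\epsilon)$ occur while $m_k>\epsilon$. The sequence $\bar m_l$ is the minimum of an increasing and a decreasing geometric sequence, which cross at a height of order $q^{\bar\theta}$. So $\sum_l\bar m_l\le Cq^{\bar\theta}$, and the first bound follows.

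For the exact search, put $u_k=\|F(x^k)\|_2\ge m_k$. Comparison with the step $\hat\lambda$ gives

$$u_{k+1}\le u_k\Big(1-\frac{c}{1+Qu_k}\Big).$$

Thus $Qu_k+\log u_k$ falls by at least $c$ per iteration. It starts below $CQ\sqrt q$ and exceeds $\log\epsilon$ for $k<N(\epsilon)$. □

### 3.2 A scalable algorithm

Inequality (3.2) shows that the tests (2.2) give descent for every block residual at once. Summing over the blocks discards this information. The following variant uses it.

**Algorithm M: Iteration $k$ of the Maximum Norm Method**

1. Compute $\bar F$ and $\Delta x^k$ as in Section 2.
2. Let $\lambda_k$ be the largest of $1,\nu,\nu^2,\dots$ such that
$$\|F(x^k+\lambda_k\Delta x^k)\|_\infty\le\big(1-\tfrac12\alpha\tau_1\lambda_k\big)\|F(x^k)\|_\infty.$$
3. Set $x^{k+1}=x^k+\lambda_k\Delta x^k$.

In a parallel implementation, a global maximum replaces a global sum.

**Theorem 3.3** *On $\mathcal P(q,\kappa,h)$, Algorithm M gives $N(\epsilon)\le C+\log_2\log_2(1/\epsilon)$, where $C$ depends only on $h$ and the parameters of the method.*

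**Proof.** Suppose $m\le1$ and $\lambda\le\tau_1\tau_2^{-2}\min\{1/2,1/h\}$. By (3.1) and (3.2),

$$\|F(x+\lambda\Delta x)\|_\infty\le\big(1-\tfrac34\tau_1\lambda\big)m+\tfrac12\tau_1\lambda m=\big(1-\tfrac14\tau_1\lambda\big)m.$$

So $\lambda_k\ge c$, and $m_k$ decreases at a fixed linear rate.

Now suppose $h(j_{\max}+1)m\le1$. If the inner residuals numbered $0,\dots,j$ in a block have norm at most $m$, then the inner iterates through number $j+1$ lie within $(j+1)m$ of $x_i$. The next inner residual therefore has norm at most $h(j+1)m^2$, which is at most $m$ for $j\le j_{\max}$.

By induction, $\|\bar F-F\|_\infty\le Cm^2$, and (3.1) gives $\|F(x+\Delta x)\|_\infty\le Cm^2$. After a bounded number of iterations, all steps are therefore unit steps and $m_{k+1}\le Cm_k^2$. □

## 4 Lower bounds on the number of outer iterations

Our examples work in two stages. In the first stage, the decrease of many small residuals pays for the growth of a few others, until these reach a size $R$ comparable to $\|F\|_2$. In the second stage, the method takes only short steps while the large residuals remain.

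Section 4.1 treats coupled systems, where the second stage lasts for at least $cR\sqrt q$ iterations. Section 4.2 treats uncoupled systems, where it lasts for at least $cR$ iterations. As in the examples of Cartis, Gould and Toint [2], we prescribe iterates first and then fit a function to them.

We begin with two elementary lemmas, identifying $\mathbb R^2$ with $\mathbb C$. The first uses the logarithmic spiral maps familiar from John's work on rotation and strain [8].

**Lemma 4.1** *Let $1<W<\kappa$. There are $\eta\in(0,1]$, $K\in[1+3\eta,\kappa-3\eta]$, $\rho\ge2$ and $\Lambda$ with the following property. Given finitely many centers $z_l\in\mathbb C$ at mutual distances greater than $2\rho$, and multipliers $w_l\in\mathbb C$ with $|w_l|=W$, there is a smooth map $f:\mathbb C\to\mathbb C$ such that*

(a) *$f(z)=Kz$ at the centers and outside the discs $|z-z_l|<\rho$;*

(b) *$f'(z_l)$ is multiplication by $K/w_l$, so that the Newton step at $z_l$ is $-w_lz_l$;*

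(c) *$f'$ has Lipschitz constant $\Lambda$, and its singular values lie in $[1+2\eta,\kappa-2\eta]$.*

**Proof.** Choose $K$ and $\eta$ with $1+3\eta\le K/W<K\le\kappa-3\eta$. Since $\int_1^\infty dr/r$ diverges, for large $\rho$ there is a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes on $[\rho,\infty)$, and satisfies

$$r|\chi'(r)|\le\frac{\eta}{\kappa(\pi+\log\kappa)}.$$

Using the principal logarithm, define

$$f(z_l+u)=Kz_l+Ku\exp\big(-\chi(|u|)\log w_l\big),\qquad |u|<\rho.$$

The derivative is multiplication by a number of modulus in $[K/W,K]$, plus a matrix of norm at most $K|u|\,|\chi'(|u|)|\,|\log w_l|\le\eta$. The second derivatives are bounded in terms of $\chi$ and $\kappa$. □

**Lemma 4.2** *Let $\Gamma>1$, and let $U$ and $Z$ be finite sets of nonzero complex numbers with $1\in Z$. Put $\mathcal G=\{r_0\Gamma^lu: l\in\mathbb Z,\ u\in U\}$. There is $\sigma_0\in(0,1]$, independent of $r_0>0$, such that for all $g,g'\in\mathcal G$ and $z\in Z$, either $zg=g'$ or $|zg-g'|\ge\sigma_0|g'|$.*

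**Proof.** The quotients $zg/g'$ lie in finitely many two-sided geometric sequences, and these do not accumulate at $1$. □

We use this lemma as follows. Suppose the centers are points of $\mathcal G$ of modulus at least $r_0>2\rho/\sigma_0$. Then their discs are disjoint, and every point $zg$ is a center or lies outside all the discs. In either case $f(zg)=Kzg$.

### 4.1 Coupled systems

Fix $W\in(1,\kappa)$ and a step length $\lambda_*\in\{1,\nu,\nu^2,\dots\}$. Let $S$ be the largest of the sums $\sum_{l=0}^j(1+W)^l$, $0\le j\le j_{\max}$, that does not exceed $\tau_2$. Put

$$\Omega=WS,\qquad \Gamma=1+\lambda_*\Omega,\qquad \delta=\tfrac14(1-1/\Gamma),\qquad r_k=r_0\Gamma^k,\qquad R=r_M.$$

The integer $M$ will be chosen later and tends to infinity with $q$. The number $r_0$ is a large constant. In particular, we require $r_0>2\rho/\sigma_0$, where Lemma 4.2 is applied with $U=\{1\}$ and

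$$Z=\{(1+W)^j:0\le j\le j_{\max}+1\}\cup\{1+\lambda\Omega:\lambda=1,\nu,\dots,\lambda_*\}.$$

Let $n=\lfloor(q-1)/4\rfloor$ and $\eta_1=\eta^2/K$. The system has four parts.

*The first block* has the variable $z\in\mathbb C$. Its function $f_1$ is given by Lemma 4.1, with centers $r_0,\dots,r_{M-1}$ and all multipliers equal to $-W$.

*The border* has one variable $y$ and the function $Ky-\eta\operatorname{Re}z$. We write $s=Ky/\eta$, so that the border equation reads $s=\operatorname{Re}z$.

*The ballast blocks* are $n$ scalar blocks $Ku+G(s)$, each with its own variable $u$. The function $G$ will be chosen so that $|G'|\le\eta_1$ and $G'$ is Lipschitz uniformly in $q$.

*The valley blocks* are $n$ copies of each of three scalar blocks, each copy with its own variable $v$. For $j=0,1,2$, put $a_j(s)=a\cos(s+2\pi j/3)$ and

$$V_j(v,s)=K\big(\omega+\zeta(s)a_j(s)\psi(\omega)\big),\qquad \omega=v-\zeta(s)\big(a_j(s)-a_j(R)\big). \tag{4.1}$$

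Here $\psi$ is a fixed smooth function supported in $[-2,2]$, with $\psi(\omega)=\omega$ on $[-1,1]$ and $|\psi(\omega)|\le|\omega|$. The smooth cutoff $\zeta:\mathbb R\to[0,1]$ equals $1$ on $[(1-2\delta)R,R]$ and vanishes at distance $1$ or more from this interval. Its derivative bounds do not depend on $R$. We fix $a\in(0,\frac14]$ so small that the partial derivatives of $V_j-Kv$ in $v$ and $s$ are at most $\eta_1$ in absolute value. For large $R$, the support of $\zeta$ misses all the discs of $f_1$.

Any remaining blocks are $Kx_i=0$, started at their solution.

Every diagonal block of $J$ has its singular values in $[1+2\eta,\kappa-2\eta]$. Every block row has at most one further block, of norm at most $\eta$. Hence Definition 2.1 holds with $\gamma=1$ and with $L$ independent of $q$.

We say that an iterate is *at $r_k$* if $z=s=r_k$, all valley variables are zero, and the ballast blocks have a common residual $e_k$. We start at $r_0$ with $0<e_0\le1$. Then $\|F(x^0)\|_\infty=Kr_0$, so the problem lies in $\mathcal P(q,\kappa,h)$ with $h$ independent of $q$.

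**Lemma 4.3** *Suppose that $x^k$ is at $r_k$ with $k<M$. Then $\bar f_1=Sf_1$, and $\bar f_i=f_i$ for $i>1$. A step of length $\lambda$ leads to $z=s=r_k(1+\lambda\Omega)$ and leaves the valley variables at zero. The ballast residual becomes*

$$E_k(s)=e_k+G(s)-G(r_k)-p_k(s-r_k),\qquad p_k=G'(r_k)+\frac{e_k}{\Omega r_k}. \tag{4.2}$$

*Moreover,*

$$\phi(\lambda)\ge nE_k(s)^2+|f_1(s)|^2, \tag{4.3}$$

*with equality if $s\in\{r_k,\dots,r_M\}$.*

**Proof.** By Lemma 4.2 and induction, the inner iterates of the first block are $(1+W)^jr_k$, with residuals $K(1+W)^jr_k$. Their partial sums pass the first test in (2.2), and the definition of $S$ gives $\bar f_1=Sf_1$. The ballast blocks are solved by one inner iteration, and the valley residuals are zero.

Equation (2.3) now gives $\Delta z=\Delta s=\Omega r_k$, $\Delta v=0$ and $K\Delta u=-e_k-G'(r_k)\Delta s$. This yields (4.2). The difference between the two sides of (4.3) is $n\sum_jV_j(0,s)^2$. It vanishes at $r_l$ for $l<M$ because $\zeta(r_l)=0$, and at $R$ by (4.1). □

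The next lemma is the second stage. Curved valleys are a classical source of short steps [7, 3]. Here the three phases in (4.1) make the linearization errors add up with a fixed sign, so that no choice of step lengths can cancel them.

**Lemma 4.4** *There is $\mu_0\in(0,a/20]$, depending only on $a$, such that the following holds for large $R$. Let $x^M$ be at $R$, and let $0<\mu\le\mu_0$. Suppose that the method continues with any positive step lengths for which $\|F(x^k)\|_2\le\mu\sqrt n$ for all $k\ge M$. Then $|f_1|\ge R/2$ at no fewer than $a^2\delta^2R^2/(12\mu)$ consecutive iterates, beginning with $x^M$.*

**Proof.** The $n$ copies of each valley block remain identical, so $|V_j|\le\mu$ at every iterate. By (4.1), whatever the value of $s$, this implies

$$|\omega_j|\le2\mu,\qquad |v_j|\le2a+2\mu. \tag{4.4}$$

Consider an iterate with $z=s\in[(1-\delta)R,R]$. Here $f_1$ is locally $Kz$, and $f_1(0)=0$. Also $V_j=K(1+a_j(s))\omega_j$ is affine in $v_j$ on $|\omega_j|\le1$. So one inner iteration solves every block, and $\bar F=F$.

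Thus $\Delta z=\Delta s=-s$. A step of length $\lambda$ changes $s$ by $t=-\lambda s$, and $\lambda\le|t|$. Marking new values by $+$, we find from Newton's equation for $V_j$ that

$$v_j^+-v_j=a_j't-\omega_j\Big(\lambda+\frac{a_j't}{1+a_j}\Big), \tag{4.5}$$

where $a_j$ and $a_j'$ are evaluated at $s$.

We first show that $t$ is small. Since $\sum_j(a_j')^2=\frac32a^2$, some $j$ has $|a_j'|\ge a/\sqrt2$. For this $j$, (4.4) and (4.5) give

$$(a/\sqrt2-4\mu)|t|\le4a+4\mu.$$

Hence $|t|\le10$, and $s^+\in[(1-2\delta)R,R]$. It follows that

$$\omega_j^+=\omega_j\Big(1-\lambda-\frac{a_j't}{1+a_j}\Big)-D_j,\qquad D_j=a_j(s+t)-a_j-a_j't. \tag{4.6}$$

By (4.4), $D_j=O(\mu)$. On the other hand,

$$\sum_jD_j^2=\tfrac32a^2|e^{it}-1-it|^2,$$

and $|e^{it}-1-it|/t^2$ has a positive lower bound for $0<|t|\le10$. Therefore $t^2=O(\mu/a)$.

Next we multiply (4.6) by $1+a_j(s+t)$. We have $D_j=-\frac12a_jt^2+O(|t|^3)$ and, since $\lambda\le|t|$,

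$$\big(1+a_j(s+t)\big)\Big(1-\lambda-\frac{a_j't}{1+a_j}\Big)=(1-\lambda)(1+a_j)+O(t^2).$$

Let $X=(V_0+V_1+V_2)/K$. Using $\sum_ja_j=0$ and $\sum_ja_j^2=\frac32a^2$, we obtain

$$X^+=(1-\lambda)X+\tfrac34a^2t^2+O\big(t^2(\mu+|t|)\big).$$

All the implied constants are absolute. If $\mu_0$ is small enough, then $X^+\ge(1-\lambda)X+\frac12a^2t^2$. Division by $s^+=(1-\lambda)s$ gives

$$\frac{X^+}{s^+}\ge\frac Xs+\frac{a^2t^2}{2R}. \tag{4.7}$$

Suppose that $s$ first falls below $(1-\delta)R$ after $M'$ steps; if it never does, the lemma holds. Initially $X=0$, and at the end $X/s\le6\mu/R$. Summing (4.7) gives $\sum t^2\le12\mu/a^2$. By the Cauchy–Schwarz inequality,

$$\delta^2R^2\le\Big(\sum|t|\Big)^2\le\frac{12\mu M'}{a^2}.$$

Since $|f_1|=Ks\ge R/2$ throughout these steps, the lemma follows. □

It remains to choose $G$ so that the line search carries the iterates from $r_0$ to $R$.

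**Theorem 4.5** *Fix $\kappa>1$ and any parameters of the method. Suppose that either*

(a) *the line search is backtracking and $\displaystyle\theta<\frac{\kappa}{2\kappa+\alpha}$, or*

(b) *the line search is unit-first and $\displaystyle\theta<\frac{\log(1+\kappa)}{2\log(1+\kappa)-\log(1-\alpha)}$.*

*Then there are $h,c>0$ such that, for all large $q$, some problem in $\mathcal P(q,\kappa,h)$ has*

$$N(1/2)\ge c\,q^{1/2+\theta}.$$

*The problem has one $2\times2$ block, $q-1$ scalar blocks and a scalar border. The bound in case (a) also holds for some run of the two-sided search. If $j_{\max}\ge1$ and $\tau_2\ge\kappa+2$, then $\kappa$ may be replaced by $\kappa(\kappa+2)$ in the conditions on $\theta$.*

**Proof.** In case (b) take $\lambda_*=1$. Fix $\alpha'\in(\alpha,\frac12)$, put $e_0=\mu_0/2$, and let

$$G(s)=\sum_{k<M}b_k\psi(s-r_k).$$

By Lemma 4.2, $G(s)=0$ and $f_1(s)=Ks$ at the points reached from $r_k$ with $\lambda=1,\nu,\dots,\lambda_*$. At these points $E_k=e_k(1-\lambda d_k)$, where $d_k=1+b_k\Omega r_k/e_k$.

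Put $P_k=ne_k^2$ and $Y_k=K^2r_k^2$, so that $F^T\bar F=P_k+SY_k$. If $\phi(\lambda)$ is replaced by the right side of (4.3), condition (2.4) becomes

$$\lambda d_k^2-2d_k+\alpha+\frac{Y_k}{P_k}\big(2\Omega+\lambda\Omega^2+\alpha S\big)\le0. \tag{4.8}$$

We define the data recursively. Set

$$\alpha_k=\alpha+\frac{Y_k}{P_k}\big(2\Omega+\lambda_*\Omega^2+\alpha S\big).$$

If $\alpha_k>\alpha'$, stop and set $M=k$. Otherwise choose $d_k\in(0,1)$ with $(1-\lambda_*d_k)^2=1-\lambda_*\alpha_k$, and put $e_{k+1}=e_k(1-\lambda_*d_k)$. The recursion stops because $Y_k\to\infty$ while $P_k$ decreases. Also $|b_k|\le1/r_0$, so $G$ meets our requirements when $r_0$ is large.

With these choices, (4.8) is an equality at $\lambda_*$ and fails for larger $\lambda$. By Lemma 4.3, (2.4) holds with equality at $\lambda_*$ and fails at all larger trial steps. So the line search returns $\lambda_*$, which is also admissible for the two-sided search. By induction, $x^k$ is at $r_k$ for $k\le M$.

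The stopping rule gives $Y_M\ge cP_M\ge cq(1-\lambda_*\alpha')^M$. Since $Y_M=K^2r_0^2\Gamma^{2M}$, it follows that

$$R\ge cq^{\theta'},\qquad \theta'=\frac{\log\Gamma}{2\log\Gamma-\log(1-\lambda_*\alpha')}. \tag{4.9}$$

Let $\mu=\|F(x^M)\|_2/\sqrt n$. Then $\mu\le CR/\sqrt q$, because $P_M\le CY_M$. For large $q$ we also have $\mu\le\|F(x^0)\|_2/\sqrt n\le\mu_0$.

The line search is monotone, so Lemma 4.4 applies. In both stages $|f_1|\ge\|F(x^0)\|_\infty$. Hence

$$N(1/2)\ge cR^2/\mu\ge cR\sqrt q\ge cq^{1/2+\theta'}.$$

Finally, $\Omega\ge W$, and we may take $W$ close to $\kappa$ and $\alpha'$ close to $\alpha$. For $\lambda_*=1$ this proves (b). As $\lambda_*\to0$ we have $\theta'\to\Omega/(2\Omega+\alpha')$, which proves (a). If $j_{\max}\ge1$ and $\tau_2\ge\kappa+2$, then $\Omega\ge W(W+2)$, which gives the last assertion. □

The exponent in Theorem 4.5 falls short of $1$ because (2.4) forces some decrease of $\|F\|_2$ during the first stage. The exact search is not subject to (2.4).

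**Theorem 4.6** *Fix $\kappa>1$ and any parameters of the method. There are $h,c>0$ such that, for all large $q$, some problem in $\mathcal P(q,\kappa,h)$ has $N(1/2)\ge cq$ under the exact search. The block sizes are those of Theorem 4.5.*

**Proof.** Take any $W\in(1,\kappa)$ and $\lambda_*=1$. Then $\Gamma>2$ and $r_{k+1}-r_k=\Omega r_k$. In this proof the constants $c$ and $C$ are also independent of $r_0$. We choose $r_0$ large and then let $q$ be large.

Put $\bar e=\mu_0/2$, and let $M$ be the largest index with $K^2r_M^2\le n\bar e^2/8$. Thus $R$ is of order $\sqrt q$. For $k\le M$, define $e_k>0$ by

$$ne_k^2+K^2r_k^2=\Phi_k:=n(\bar e^2+1/r_k).$$

For $r_0\ge\bar e^{-2}$ we have $\bar e/2\le e_k\le2\bar e$ and $\Phi_0\le n\mu_0^2$.

*The function $G$.* Write $Y(s)=|f_1(s)|^2$. We prescribe values $g_k=G(r_k)$ and slopes $b_k=G'(r_k)$ by $g_0=b_0=0$ and

$$p_k=b_k+\frac{e_k}{\Omega r_k},\qquad g_{k+1}=g_k+p_k\Omega r_k+e_{k+1}-e_k,\qquad b_{k+1}=p_k-\frac{Y'(r_{k+1})}{2ne_{k+1}}. \tag{4.10}$$

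We have $|Y'(r_k)|\le2\kappa^2r_k$. Summing geometric series shows that all the $b_k$, the $p_k$ and the quotients $(g_{k+1}-g_k)/(\Omega r_k)$ are bounded in absolute value by

$$\xi=C(1/r_0+q^{-1/2}).$$

Let $G_0$ be the piecewise cubic Hermite interpolant of these data, extended linearly beyond $[r_0,R]$. Its derivative is bounded by $C\xi$ and has Lipschitz constant $C\xi$.

We add a barrier $H$ between the points $r_l$. On $[r_l,r_{l+1}]$, let

$$d(s)=\frac{\Omega r_l}{2}\sin\frac{\pi(s-r_l)}{\Omega r_l},$$

and outside $[r_0,R]$ let $d(s)$ be the distance to that interval. Put $H=d^2$ where $d\le1$, and $H=2d-1$ elsewhere. Then $H$ and $H'$ vanish at each $r_l$, $|H'|\le\pi$, and $H'$ is uniformly Lipschitz.

Write $s=r_l+t$, where $r_l$ is the nearest of $r_0,\dots,r_M$, and put $B(t)=\min\{t^2,|t|\}$. Since $d(s)\ge|t|$, we have $H(s)\ge B(t)$. Set $\sigma=\eta_1/8$ and $G=G_0+2\sigma H$. For small $\xi$, this function has the prescribed data, satisfies $|G'|\le\eta_1$, and obeys $G(s)\ge g_l+b_lt+\sigma B(t)$. Because $E_k-G$ is affine,

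$$E_k(s)\ge E_k(r_l)+E_k'(r_l)t+\sigma B(t). \tag{4.11}$$

*The line search.* Fix $k<M$ and put $\Psi=nE_k^2+Y$. By (4.10),

$$\Psi(r_k)=\Phi_k,\qquad \Psi(r_{k+1})=\Phi_{k+1},\qquad \Psi'(r_{k+1})=0.$$

We claim that $r_{k+1}$ is the only minimizer of $\Psi$ on $s\ge r_k$. We will use the elementary bound

$$u_1t+u_2B(t)\ge-\frac{u_1^2}{4u_2}\qquad\text{for }|u_1|\le u_2. \tag{4.12}$$

First let $l=k$ or $l=k+1$. Lemma 4.1 gives $|f_1(s)-f_1(r_l)-f_1'(r_l)t|\le CB(t)$. Together with (4.11) and the convexity of the square, this yields

$$\Psi(s)\ge\Phi_l+\Psi'(r_l)t+(n\bar e\sigma-CR)B(t)\ge\Phi_l+\Psi'(r_l)t+cnB(t).$$

For $l=k+1$, the right side exceeds $\Phi_{k+1}$ unless $t=0$. For $l=k$, we have

$$|\Psi'(r_k)|\le\frac{2ne_k^2}{\Omega r_k}+2\kappa^2r_k\le\frac{Cn}{r_k}.$$

For large $r_0$, (4.12) then gives

$$\Psi(s)\ge\Phi_k-\frac{Cn}{r_k^2}>\Phi_k-\frac{n}{2r_k}\ge\Phi_{k+1}.$$

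Now let $l\ge k+2$. For $k<i<M$ we have $Y'(r_i)=-2K^2r_i/W<0$. So (4.10) gives $p_i\ge p_k+e_i/(\Omega r_i)$, and

$$E_k(r_{i+1})-E_k(r_i)=(p_i-p_k)\Omega r_i+e_{i+1}-e_i\ge e_{i+1}.$$

Thus $E_k(r_l)\ge e_{k+1}+\bar e/2$. Since $|E_k'(r_l)|\le2\xi$, (4.11) and (4.12) give $E_k(s)\ge e_{k+1}+\bar e/4$ for small $\xi$. Therefore

$$\Psi(s)\ge ne_{k+1}^2+n\bar e^2/4>\Phi_{k+1}.$$

This proves the claim.

By Lemma 4.3, the exact search moves from $r_k$ to $r_{k+1}$ for every $k<M$. Lemma 4.4 with $\mu=\mu_0$ now gives $N(1/2)\ge cR^2\ge cq$. □

### 4.2 Uncoupled systems

In Section 4.1 the border variable enters many equations, so the Euclidean condition number of $J$ grows with $q$. The next theorem shows that removing the coupling saves only a factor $\sqrt q$. In its examples the Euclidean condition number is at most $\kappa$. Each block, solved alone, would reach any fixed accuracy in a number of iterations independent of $q$.

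**Theorem 4.7** *Let $\kappa>1$ and $\theta<\kappa/(2\kappa+\alpha)$. There are $h,c>0$ such that, for all large $q$, some uncoupled problem in $\mathcal P(q,\kappa,h)$ with $2\times2$ blocks has $N(1/2)\ge cq^\theta$ under Newton's method with backtracking.*

**Proof.** The border equation is $Ky=0$, started at its solution. Every block is a map from Lemma 4.1 and starts at $r_0$. So $h$ is independent of $q$.

We choose constants in the following order: $W\in(1,\kappa)$, $\vartheta\in(0,\pi/8)$ and $\alpha'\in(\alpha,\frac12)$; a small power $\lambda_*<1$ of $\nu$; a large integer $n_*$; a small $\delta>0$; and large numbers $r_0$ and $\ell_0$. Put

$$w=-We^{i\vartheta},\qquad b=W\cos\vartheta,\qquad 1-\lambda_*w=\Gamma e^{i\vartheta_*},\qquad r_k=r_0\Gamma^k.$$

Here $\Gamma>1$ and $0<\vartheta_*<\vartheta$. We apply Lemma 4.2 with $U=\{1,e^{i\vartheta_*}\}$, and with $Z$ consisting of $1$ and the numbers $1-\lambda w$ and $1-\lambda\bar w$ for $\lambda=1,\nu,\dots,\lambda_*$.

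*The first stage.* All steps in this stage will have length $\lambda_*$. Each block is *active* for some initial iterations and *passive* afterwards.

An active block is at $r_k$ when $k$ is even and at $r_ke^{i\vartheta_*}$ when $k$ is odd. This point is one of its centers, with multiplier $w$ or $\bar w$ respectively, so the step leads to the next such point.

In the step just before a block becomes passive, we use the conjugate multiplier instead. The block then arrives on the ray of argument $-\vartheta_*$ or $2\vartheta_*$. This ray misses all its discs if $r_0\sin\vartheta_*>\rho$. A block that is passive from the start has no discs. In both cases, a step of length $\lambda\le1$ multiplies a passive residual by $1-\lambda$.

Let $Y_k$ and $P_k$ be the sums of squares of the active and passive residuals, and put $\Phi_k=Y_k+P_k$. Whichever of $w$ and $\bar w$ the active blocks use, the trial steps satisfy

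$$\phi(\lambda)=Y_k(1+2b\lambda+W^2\lambda^2)+P_k(1-\lambda)^2.$$

So (2.4) reads

$$Y_k(2b+W^2\lambda+\alpha)\le P_k(2-\alpha-\lambda), \tag{4.13}$$

or equivalently

$$\frac{Y_k}{\Phi_k}\le\Pi(\lambda):=\frac{2-\alpha-\lambda}{2+2b+(W^2-1)\lambda}.$$

On $[0,1]$, the function $\Pi$ is strictly decreasing and has values in $(0,1)$.

At iteration $k$ we keep $n_k^*=\lfloor\Pi(\lambda_*)\Phi_k/(Kr_k)^2\rfloor$ blocks active. While $n_k^*\ge n_*$, we have

$$(1-1/n_*)\Pi(\lambda_*)\le Y_k/\Phi_k\le\Pi(\lambda_*). \tag{4.14}$$

For large $n_*$, the left side exceeds $\Pi(\lambda_*/\nu)$, so backtracking returns $\lambda_*$. Also (2.4) is then nearly an equality, and

$$(1-\alpha'\lambda_*)\Phi_k\le\Phi_{k+1}\le\Phi_k.$$

The prescription is consistent. Indeed, $n_0^*\le q$, the sequence $n_k^*$ is nonincreasing, and $\Phi_{k+1}$ does not depend on which blocks become passive.

Let $M$ be the first index at which this recursion would give $n_{M+1}^*<n_*$, and put $R=r_M$. Then $R^2\ge c\Phi_M\ge cq(1-\alpha'\lambda_*)^M$. So (4.9) holds with the present $\Gamma$.

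*The second stage.* From iteration $M$ on, the set of active blocks is fixed. These blocks have a common position $z_k$, and we rotate coordinates so that $z_M=R$.

Choose a power $\lambda'$ of $\nu$ with $\ell:=\lambda'WR\in[\ell_0,\ell_0/\nu]$. For large $q$ we have $\lambda'\le\lambda_*$. For $M'=\lfloor\delta/\lambda'\rfloor$ iterations, make $z_k$ a center with multiplier $-We^{\pm i\vartheta_k}$, and put $z_{k+1}=z_k(1+\lambda'We^{\pm i\vartheta_k})$. The signs alternate, and $\vartheta_k$ is defined by

$$2W\cos\vartheta_k=\frac{P_k}{Y_k}(2-\alpha-\lambda')-\alpha-W^2\lambda'. \tag{4.15}$$

With $W\cos\vartheta_k$ in place of $b$, condition (4.13) is then an equality at $\lambda'$ and fails for larger steps.

Put $\xi=\lambda_*+1/n_*+\delta$. By (4.14), the right side of (4.15) is $2b+O(\xi)$ at $k=M$. Each step changes $P_k/Y_k$ and $z_k$ by factors $1+O(\lambda')$. If $\xi$ is small, induction therefore shows that all $M'$ angles exist, that $\vartheta_k=\vartheta+O(\xi)$, and that

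$$z_k=R\big(1+O(\delta)\big),\qquad z_{k+1}-z_k=\ell\big(e^{\pm i\vartheta}+O(\xi)\big). \tag{4.16}$$

The implied constants depend only on $W$, $\vartheta$ and $\alpha$.

We must check that the new discs are disjoint and do not disturb any trial value. By Lemma 4.2, all centers and trial points of the first stage, other than $z_M$, are at distance at least $\sigma_0R$ from $z_M$. For small $\delta$ and large $q$, they are therefore more than $2\rho$ from every new center. By (4.16), $\operatorname{Re}z_k$ increases by at least $\ell/2$ per step, so the new discs are disjoint for large $\ell_0$.

Now consider a rejected trial point at step $k$ of the second stage. Its real part is at least $\operatorname{Re}z_{k+1}+(1/\nu-1)\ell/2$. For large $\ell_0$, it thus misses the discs about $z_{k+1}$ and all earlier centers.

The trial point also lies on the line through $z_k$ and $z_{k+1}$. Let $l\ge k+2$. At least half of the steps from $z_{k+1}$ to $z_l$ have the sign opposite to that of step $k$. Each of these moves a distance $\ell(\sin2\vartheta+O(\xi))$ toward the same side of the line. Each of the other steps has a transverse component $O(\ell\xi)$. So $z_l$ is at distance at least $\frac14\ell\sin2\vartheta$ from the line, and this exceeds $\rho$ for large $\ell_0$.

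All trial values are therefore as computed, and backtracking returns $\lambda'$ for $M'\ge cR$ iterations. The active residuals remain at least $Kr_0=\|F(x^0)\|_\infty$. Hence $N(1/2)\ge cq^{\theta'}$.

As $\lambda_*\to0$ we have $\theta'\to b/(2b+\alpha')$. This exceeds $\theta$ when $W$ is close to $\kappa$, $\vartheta$ is small and $\alpha'$ is close to $\alpha$. □

## 5 Summary and discussion

Theorems 3.2, 3.3 and 4.5–4.7 give the exponents listed in Section 1. With a Euclidean line search, a uniformly well behaved problem with $q$ blocks can require nearly $q$ outer iterations, and order $q$ if the search is exact. For Newton's method with backtracking, the exponent has two sources. The common step length contributes $\kappa/(2\kappa+\alpha)$, by letting a few residuals grow. The border contributes another $\frac12$, by passing the motion of one block on to all the others. Algorithm M avoids both effects with the same search directions.

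The inner iterations of [6] do not prevent this behavior. When $j_{\max}\ge1$ and $\tau_2\ge\kappa+2$, the backtracking exponent of the implicit method is strictly larger than that of Newton's method. We have not determined it exactly; it lies between the values in Theorems 4.5 and 3.2.

The safeguards against singularity in Algorithm B of [6] do not help either. In our examples the inverses of the diagonal blocks and of the Schur complement have norm at most $1$, the latter being a block of $J^{-1}$. With any threshold of at least $1$, Algorithm B computes the same directions as Algorithm A.

The lower bounds concern the worst case. The constant $h$ in the examples is large, and it depends on $\kappa$, on the parameters of the method and, in Theorems 4.5 and 4.7, on $\theta$. The first stage of each example is carefully tuned, although Lemma 4.4 holds for arbitrary step lengths that keep the residual within its bound. It remains open whether polynomial growth also occurs for identical blocks with independent random starting points.
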